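# Conservative confidence bands for the tail empirical process of dependent sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tail empirical process of a mixing stationary sequence has, under Rootzén's conditions, a Gaussian limit whose covariance depends on how the extremes cluster. We show that very little of this covariance is needed for simultaneous inference. If the blocks in these conditions are short compared with the mean time between exceedances, the limit is at least as likely to stay in any symmetric band as a Brownian motion with the same variance function. Suppose the covariance is also threshold stable, as in the usual regularly varying models. Then all symmetric limiting bands for $k$ independent exceedances remain valid when $k$ is replaced by $k/R$, where $R$ is the limiting variance-to-mean ratio of the number of exceedances. This holds with random levels, with the scale or the Pareto index fitted by maximum likelihood, and for Hill and shape parameter plots. For no such covariance can $R$ be lowered.

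We also settle, for maximum likelihood, Rootzén's conjecture that it is conservative to ignore estimation of the scale. Under threshold stability it holds pointwise, and the error probability of a simultaneous band can at most double, the factor 2 being sharp. It fails without threshold stability, and it fails far out in the tail when both generalized Pareto parameters are fitted. The likelihood results assume a shape parameter above $-1/2$.

*MSC:* primary 60G70; secondary 60E15; 62G32

*Keywords:* Extremes; Clustering of extremes; Confidence bands; Estimated parameters; Gaussian comparison

## 1. Introduction

This paper proves comparison inequalities which make the limit theory of the tail empirical process usable when its covariance function is unknown. The motivation comes from the Peaks over Thresholds method, where a tail model is judged from probability, quantile, mean excess and threshold plots. A plot is read as a whole, so it needs a simultaneous band.

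For independent observations such bands and the associated tests are well developed; see [3,7,18] and the review [2]. For dependent observations, weak convergence was proved by Rootzén [14], and there are versions for weighted norms [4,5], cluster functionals [8] and Markov chains [12]. The limits depend on an unknown function of two variables. The existing remedies are to estimate this function from blocks [14, Section 4(vi)] or to resample blocks [6].

For a single estimate the situation is simpler. Drees [5] found that dependence multiplies the variances of the Hill and maximum likelihood estimators of the shape by one and the same number $R$, and showed how to estimate it. Rootzén asked whether these ideas could also serve for the plots. He further conjectured that a variance computed as if the scale were known is conservative when the scale is estimated.

To describe the results, let $\{\xi_i\}$ be stationary with continuous marginal distribution function $F$, and put $\bar F=1-F$. Let $u_n$ be levels with $k=n\bar F(u_n)\to\infty$ and $k/n\to0$, and suppose that

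$$\frac{\bar F(u_n+x\sigma_n)}{\bar F(u_n)}\to T(x)=(1+\gamma x/\sigma)_+^{-1/\gamma},\qquad x\ge0 .$$

The tail empirical process is

$$G_n(x)=k^{-1/2}\sum_{i=1}^n\big(1_{\{\xi_i>u_n+x\sigma_n\}}-\bar F(u_n+x\sigma_n)\big).$$

By [14, Theorems 2.1 and 2.2], conditions on mixing, cluster sizes and covariances make $G_n$ converge to a continuous centered Gaussian process $G$. Let $\xi_{[k]}$ be the $\lfloor k\rfloor$-th largest observation. By [14, Theorem 3.1], under slightly stronger conditions the random level process

$$H_n(x)=\sqrt k\Big(\frac1k\sum_{i=1}^n1_{\{\xi_i>\xi_{[k]}+x\sigma_n\}}-\frac{\bar F(\xi_{[k]}+x\sigma_n)}{\bar F(\xi_{[k]})}\Big)$$

converges to $G-T\,G(0)$.

Put $R=\operatorname{Var}G(0)$. Our main conclusion, under the positivity and threshold stability conditions of Section 2, is that after division by $\sqrt R$ *the independent case is least favourable for every symmetric band*. For instance, Kolmogorov's band of half-width $1.36\sqrt{R/k}$ has limiting coverage at least 95%, whatever the clusters look like. The same principle holds for the narrower bands which allow for a fitted scale parameter. It does not come from an ordering of covariance operators, and it is false for general convex acceptance regions.

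The closest statistical comparison we know of goes in the other direction: Gleser and Moore [10] showed that positive dependence makes uncorrected tests of fit reject too often. On the probabilistic side, Slepian's inequality [17] handles one-sided bands with equal variances, and Karlin and Rinott [11] treat two-sided bands under total positivity. Our tool is the differentiation formula from Royen's proof of the Gaussian correlation inequality [15,13]. Royen [16] has himself used it to compare a correlation matrix with a smaller one whose inverse is an M-matrix. We put his argument in the form of a trace criterion. The main new step is to show that clustered extremes satisfy this criterion, even with a fitted parameter, when the variances are unequal and the reference process is not Markov.

Section 2 states the results for fixed and random levels, and Section 3 those for estimated parameters. Section 4 discusses the conditions, examples and applications. Section 5 contains the Gaussian inequality and Section 6 the remaining proofs. The appendix gives a counterexample.

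## 2. Domination of the tail empirical process

We index limit processes by $t=-\log T(x)\in[0,\infty)$, and write

$$r(s,t)=\operatorname{Cov}(G(s),G(t)),\qquad v(t)=r(t,t),\qquad B_0(t)=G(t)-e^{-t}G(0).$$

For $I=(s,t]$ with $t\le\infty$, put $G(I)=G(s)-G(t)$, where $G(\infty)=0$. We use the following conditions.

**A1** $\quad\operatorname{Cov}(G(I),G(I'))\ge\int_{I\cap I'}e^{-y}\,dy$ for all such intervals $I,I'$.

**A2** $\quad r(s+u,t+u)=e^{-u}r(s,t)$ for $s,t,u\ge0$.

Condition A1 holds automatically in the setting of [14] when the block length $r_n$ there satisfies $r_n\bar F(u_n)\to0$. We call A2 *threshold stability*. Both are discussed in Section 4.

Let $W$ be standard Brownian motion. A superscript $\circ$ indicates the version of a process for independent observations. Thus $G^\circ(t)=W(e^{-t})$, and $B_0^\circ(t)$ is a Brownian bridge evaluated at $e^{-t}$.

For continuous processes $X$ and $Y$, write $X\preceq Y$ if

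$$P(|X(t)|\le c(t)\text{ for all }t)\ \ge\ P(|Y(t)|\le c(t)\text{ for all }t)$$

for every function $c:[0,\infty)\to[0,\infty]$. Every weighted supremum of $|X|$ is then stochastically smaller than the corresponding supremum of $|Y|$.

**Theorem 2.1.** *Suppose A1 holds, and put $G^*(t)=W(v(t))$ and $B_0^*(t)=G^*(t)-e^{-t}G^*(0)$. Then*

$$G\preceq G^*\qquad\text{and}\qquad B_0\preceq B_0^* .$$

So only the diagonal of $r$ is needed. Under A2 we have $v(t)=Re^{-t}$, and one number suffices.

**Corollary 2.2.** *Under A1 and A2,*

$$G\preceq\sqrt R\,G^\circ\qquad\text{and}\qquad B_0\preceq\sqrt R\,B_0^\circ .$$

*For each such $r$, both statements fail if $R$ is replaced by a smaller number.*

This leads to bands for which no block length has to be tuned. Fix any integer $b\ge2$ and cut the sample into $b$ consecutive stretches of length $\lfloor n/b\rfloor$. Let $N_i$ be the number of exceedances of $\xi_{[k]}$ in the $i$-th stretch, and let $\bar N$ be the average of the $N_i$. As in the classical method of batch means, set

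$$\hat R=\frac{b}{k(b-1)}\sum_{i=1}^b(N_i-\bar N)^2 .$$

**Corollary 2.3.** *Assume the conditions of [14, Theorem 2.1], in the form required in [14, Theorem 3.1]. Assume also $r_n\bar F(u_n)\to0$ and A2. Let $T(x_0)>0$, and let $w$ be positive and continuous on $[0,x_0]$. Then, for $z>0$,*

$$\limsup_{n\to\infty}P\Big(\sup_{x\le x_0}\frac{|H_n(x)|}{w(x)}\ge z\hat R^{1/2}\Big)\le P\Big(\sup_{x\le x_0}\frac{|\mathbb B(T(x))|}{w(x)}\ge z\chi\Big).$$

*Here $\mathbb B$ is a Brownian bridge, $\chi>0$ is independent of $\mathbb B$, and $(b-1)\chi^2$ is chi-squared with $b-1$ degrees of freedom.*

## 3. Estimated parameters

Let $\langle f,g\rangle=\int_0^\infty f(y)g(y)e^{-y}dy$, let $1_t$ be the indicator of $(t,\infty)$, and put $S_hf(y)=f(y+h)$ for $h\ge0$. Let $\mathcal F$ be the class of functions $f=\int1_t\,\nu(dt)$, where $\nu$ is a signed measure on $[0,\infty)$ with $\int e^{-t/2}|\nu|(dt)<\infty$. For such $f$ define

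$$G[f]=\int G(t)\,\nu(dt).$$

Under A2 the integral converges in $L^2$, since $v(t)=Re^{-t}$.

For $\gamma>-1/2$, the standardized score for the scale, as a function of $y=-\log T(x)$, is

$$\ell(y)=\sqrt{1+2\gamma}\,\Big\{(1+\gamma)\frac{1-e^{-\gamma y}}{\gamma}-1\Big\},$$

read as $y-1$ if $\gamma=0$. It is increasing, $\langle\ell,1\rangle=0$, $\langle\ell,\ell\rangle=1$, and

$$S_h\ell=e^{-\gamma h}\ell+\text{constant}.\tag{3.1}$$

Let $K_0$ be the constants, $K_1=\operatorname{span}\{1,\ell\}$, and $K_2=\operatorname{span}\{1,y,e^{-\gamma y}\}$, with $y^2$ in place of $e^{-\gamma y}$ if $\gamma=0$. The space $K_2$ is spanned by the constants and the scores for scale and shape. Each $K_j$ is invariant under the shifts $S_h$. With $\Pi_j$ the orthogonal projection onto $K_j$, put

$$B_j(t)=G[1_t-\Pi_j1_t],\qquad j=0,1,2 .\tag{3.2}$$

For $j=0$ this agrees with the earlier definition.

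The processes $B_1$ and $B_2$ are the tail versions of Durbin's processes [9]. They describe the probability plot when the scale, respectively both parameters, are fitted by maximum likelihood as if the excesses were independent. Indeed, the limiting estimation error is the inverse information matrix times $G[\text{score}]$, and the derivative of the fitted tail is $\langle1_t,\text{score}\rangle$. A Pareto tail fitted by Hill's estimator gives $B_1$ with $\ell(y)=y-1$, since the logarithmic excesses are then fitted by an exponential law.

The theorems of this section concern these limit processes. Convergence of the plots requires negligible bias and the usual linear expansions of the estimators; see [4,5] for sufficient conditions.

**Theorem 3.1.** *Suppose A1 and A2 hold and $\gamma>-1/2$. Then*

$$B_1\preceq\sqrt R\,B_1^\circ .$$

*For each such $r$, this fails if $R$ is replaced by a smaller number.*

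Thus tables of Lilliefors type, and limiting envelopes computed for independent samples with the scale refitted, need only be widened by the factor $\sqrt R$.

Next consider plots of an estimate against the threshold. Let its standardized influence function be $\psi\in\mathcal F$, and suppose that

$$\langle\psi,S_h\psi\rangle=e^{\lambda h},\quad h\ge0,\qquad\text{for some }\lambda<1/2 .\tag{3.3}$$

With $\psi_t(y)=\psi(y-t)1_t(y)$, the standardized limiting error at threshold $t$ is $M(t)=e^{t/2}G[\psi_t]$.

For Hill's estimator $\psi(y)=y-1$, and (3.3) holds with $\lambda=0$. For the two-parameter maximum likelihood estimator of the shape, $\psi$ is a unit vector of $K_2$ orthogonal to $K_1$. Then $S_h\psi-\psi\in K_1$, so again $\lambda=0$. For the mean excess with $\gamma<1/2$, $\psi$ is the standardized version of $(e^{\gamma y}-1)/\gamma$, and $\lambda=\gamma$.

**Theorem 3.2.** *Suppose A1, A2 and (3.3) hold, and let $R_\psi=\operatorname{Var}G[\psi]$. Then $M\preceq\sqrt{R_\psi}\,M^\circ$.*

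*If $\lambda=0$, then $R_\psi=R$. In this case the process $e^{t/2}M(t)-M(0)$, which describes differences between estimates, has the law of $e^tB_0(t)$, and so Corollary 2.2 applies to it.*

We now turn to Rootzén's conjecture, which compares $B_1$ with $B_0$ for the same dependent sequence.

**Theorem 3.3.** *Suppose A1 and A2 hold and $\gamma>-1/2$.*

(i) *Fitting the scale reduces the variance by at least as much as it does under independence:*

$$\operatorname{Var}B_0(t)-\operatorname{Var}B_1(t)\ge\langle1_t,\ell\rangle^2>0,\qquad t>0 .$$

(ii) *There is a process $B_0'$ with the law of $B_0$ such that $B_1(t)$ lies between $B_0(t)$ and $B_0'(t)$ for all $t$. Hence, for any band, symmetric or not,*

$$P(B_1\text{ leaves the band})\le2\,P(B_0\text{ leaves the band}).$$

(iii) *No constant smaller than 2 is valid in (ii) for all sequences and bands. This is so already for $\gamma=0$, finitely dependent sequences and symmetric bands.*

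The appendix shows that (i) can fail by an arbitrarily large factor without A2. The next result shows what happens when the shape is fitted as well.

**Theorem 3.4.** (i) *For each $\gamma>-1/2$ and all sufficiently large $t$, there is a finitely dependent sequence satisfying A1 and A2 for which*

$$\operatorname{Var}B_2(t)>\operatorname{Var}B_0(t)\qquad\text{and}\qquad\operatorname{Var}B_2(t)>R\operatorname{Var}B_2^\circ(t).$$

(ii) *Let $\gamma=0$. There is a number $t^*\in(9,9.1)$ such that $\operatorname{Var}B_2(t)\le\operatorname{Var}B_0(t)$ for all $r$ satisfying A1 and A2 if and only if $t\le t^*$.*

So for $\gamma=0$ the pointwise conjecture survives the fitting of both parameters down to conditional tail probabilities of about $10^{-4}$, and no further.

## 4. Comments on the conditions, examples, and applications

(i) *Condition A1.* If $r_n\bar F(u_n)\to0$, then by [14, Corollary 2.4(ii)] and its proof, $\operatorname{Cov}(G(I),G(I'))$ is the limit of

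$$\bar F(u_n)^{-1}\sum_{|i|<r_n}(1-|i|/r_n)\,P(\xi_0\in I_n,\ \xi_i\in I_n'),$$

where $I_n,I_n'$ are the corresponding intervals on the original scale. All terms are nonnegative, and the term $i=0$ tends to the right-hand side of A1.

(ii) *Condition A2* says that the limit covariance is unchanged when the level is raised so that $k$ becomes $e^{-u}k$. It holds whenever $r$ is given by the usual series in the tail process of a regularly varying sequence, as in [12, Corollary 2.5]. Examples are heavy-tailed autoregressions and solutions of random difference equations, under the conditions of [5,12]. For an AR(1) process with coefficient $\phi\in(0,1)$ and positive heavy-tailed innovations, $R=(1+\phi^{1/\gamma})/(1-\phi^{1/\gamma})$.

(iii) *Moving maxima.* Let $\eta_i$ be independent Gumbel variables and put $\xi_i=\max_{1\le j\le q}(\eta_{i-j}-d_j)$, for given depths $d_j\ge0$. An increasing transformation produces any desired $\gamma$ without changing $r$. The sequence is finitely dependent, and [14, Section 4(v)] gives convergence with

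$$r(s,t)=\sum_{i,j}e^{-\max(s+d_i,\,t+d_j)}\Big/\sum_je^{-d_j}.\tag{4.1}$$

Conditions A1 and A2 hold. If all depths are equal, then $G$ has the law of $\sqrt q\,G^\circ$. The inequalities in Corollary 2.2 and Theorems 3.1 and 3.2 are then equalities for every band.

(iv) *Bands are special.* By Anderson's inequality [1], the smallest variance factor which works for all symmetric convex sets is $\sup_f\operatorname{Var}G[f]/\langle f,f\rangle$. In the notation of Lemma 6.1 below, this equals $\int e^{h/2}\Lambda(dh)$. To see this, use the Cauchy–Schwarz inequality, and test with $f=e^{y/2}1_{\{y\le L\}}$ as $L\to\infty$. In contrast, $R=\int\Lambda(dh)$. The ratio of the two constants is unbounded over moving maxima, as is seen by taking the measure $m$ in (6.4) nearly uniform on a long interval.

(v) *Applications.* The order $\preceq$ is preserved under multiplication by deterministic functions, so the results for probability plots carry over to quantile plots. Theorem 3.4 also leaves ways to check the full two-parameter model. One may use the shape parameter plot of Theorem 3.2. Alternatively, one may reject when no generalized Pareto tail fits inside the band of Corollary 2.3, which is conservative if the model error is $o(k^{-1/2})$.

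## 5. A Gaussian comparison inequality

For a matrix $\Sigma$, let $\Sigma_J$ be the principal submatrix indexed by $J$. The proof below follows Royen's method [15,16].

**Lemma 5.1.** *Let $X^0$ and $X^1$ be centered Gaussian vectors in $\mathbb R^d$ with covariance matrices $\Sigma^0$ and $\Sigma^1$, where $\Sigma^0$ is nonsingular. Suppose that*

$$\operatorname{tr}\big((\Sigma^0_J)^{-1}\Sigma^1_J\big)\le|J|\qquad\text{for all nonempty }J\subset\{1,\dots,d\}.\tag{5.1}$$

*Then $P(|X^1_i|\le c_i,\ i\le d)\ge P(|X^0_i|\le c_i,\ i\le d)$ for all $c_i\in[0,\infty]$.*

**Proof.** Put $\Sigma^u=(1-u)\Sigma^0+u\Sigma^1$ and $\delta_J(u)=\det\Sigma^u_J$. The function $\log\delta_J$ is concave on $[0,1)$, and by (5.1) its derivative at $0$ is nonpositive. Hence $\delta_J'\le0$ on $[0,1]$.

Let $X^u\sim N(0,\Sigma^u)$ and $Y^u_i=(X^u_i)^2/2$, and let $\tilde Y^u$ be the sum of three independent copies of $Y^u$. At $\theta\in[0,\infty)^d$ the Laplace transforms of $Y^u$ and $\tilde Y^u$ are $\Delta^{-1/2}$ and $\Delta^{-3/2}$, where

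$$\Delta=\det(I+\operatorname{diag}(\theta)\Sigma^u)=1+\sum_{J\ne\emptyset}\delta_J(u)\prod_{i\in J}\theta_i .$$

Write $\partial_J=\prod_{i\in J}\partial/\partial y_i$. Differentiation gives, for $\varphi(y)=\exp(-\sum\theta_iy_i)$,

$$\frac d{du}E\varphi(Y^u)=-\frac12\sum_{J\neq\emptyset}\delta_J'(u)\,E\big[(-1)^{|J|}\partial_J\varphi(\tilde Y^u)\big].\tag{5.2}$$

By linearity, (5.2) also holds for $\varphi(y)=\prod_ip_i(e^{-y_i})$ with polynomials $p_i$. If the $p_i$ are nonnegative and nondecreasing on $[0,1]$, then $(-1)^{|J|}\partial_J\varphi\ge0$, and so $E\varphi(Y^1)\ge E\varphi(Y^0)$.

For $0<c_i<\infty$, take $p_i(x)=P(\operatorname{Bin}(N,x)\ge Ne^{-c_i^2/2})$ and let $N\to\infty$. Since $P(|X_i^u|=c_i)=0$, bounded convergence gives the result. The remaining values of $c_i$ follow by monotone limits. □

A band is an intersection of closed subsets of the separable metric space $C[0,\infty)$, one for each $t$. It is therefore already the intersection of countably many of them. Consequently, to prove $X\preceq Y$ it is enough to check the trace inequality on every finite set of time points. Points at which both processes vanish may be omitted.

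**Lemma 5.2.** *Let $X$ be a continuous centered Gaussian process, and let $v$ be positive, continuous and strictly monotone. If*

$$EX(t)^2\le v(t)\qquad\text{and}\qquad E(X(s)-X(t))^2\le|v(s)-v(t)|$$

*for all $s,t$, then $X\preceq W\circ v$.*

**Proof.** Order $d$ given points so that $v(t_1)<\dots<v(t_d)$. Since $W$ has independent increments, the trace in (5.1) is

$$\frac{EX(t_1)^2}{v(t_1)}+\sum_{i=2}^d\frac{E(X(t_i)-X(t_{i-1}))^2}{v(t_i)-v(t_{i-1})}\le d.\qquad\square$$

## 6. Proofs

We will use the following form of the trace. Suppose $\Sigma^1$ is the covariance matrix of $G[f_1],\dots,G[f_d]$, and $\Sigma^0$ is the Gram matrix of the linearly independent functions $f_i$ in some inner product. Then

$$\operatorname{tr}\big((\Sigma^0)^{-1}\Sigma^1\big)=\sum_i\operatorname{Var}G[\phi_i]\tag{6.1}$$

for any orthonormal basis $\{\phi_i\}$ of the span of the $f_i$. This quantity is additive over orthogonal sums of subspaces.

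**Proof of Theorem 2.1.** For $s<t$ and $I=(s,t]$, condition A1 gives

$$v(s)-v(t)=\operatorname{Var}G(I)+2\operatorname{Cov}(G(I),G(t))\ge\operatorname{Var}G(I)>0.\tag{6.2}$$

Also $v>0$. The first assertion follows from Lemma 5.2.

For the second, let $0=t_0<t_1<\dots<t_d<t_{d+1}=\infty$ and $I_i=(t_i,t_{i+1}]$. Put

$$C_{ij}=\operatorname{Cov}(G(I_i),G(I_j)),\qquad v_i=\operatorname{Var}G^*(I_i),\qquad p_i=\int_{I_i}e^{-y}dy .$$

Then $C_{ij}\ge0$. Moreover $C_{ii}\le v_i$, by (6.2) for $i<d$ and with equality for $i=d$.

Identify step functions on this partition with vectors $(f_0,\dots,f_d)$. The covariance form of $G^*$ is the inner product $\sum v_if_ig_i$. The functions $1_{t_j}-e^{-t_j}$, $1\le j\le d$, span $\{f:\sum p_if_i=0\}$. This is the orthogonal complement of the positive vector $u_i=p_i/v_i$. By (6.1), the trace for $B_0$ relative to $B_0^*$ is

$$\sum_{i=0}^d\frac{C_{ii}}{v_i}-\frac{\sum_{i,j}u_iu_jC_{ij}}{\sum_iu_i^2v_i}\ \le\ \sum_{i=0}^d\frac{C_{ii}}{v_i}-\min_i\frac{C_{ii}}{v_i}\ \le\ d .$$

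Lemma 5.1 completes the proof. □

**Proof of Corollary 2.2.** Under A2, $G^*$ has the law of $\sqrt R\,G^\circ$, so only optimality remains. For $G$ it follows from the variances.

For square integrable $f$ we have $e^{t/2}|\langle1_t,f\rangle|\le\langle f1_t,f\rangle^{1/2}\to0$. Hence $e^{t/2}(B_j(t)-G(t))\to0$ in $L^2$, and

$$\operatorname{Var}B_j(t)/\operatorname{Var}B_j^\circ(t)\to R,\qquad t\to\infty .\tag{6.3}$$

A band which restricts only one large value of $t$ now rules out any smaller constant. □

**Proof of Corollary 2.3.** The conditions of [14, Theorem 2.1] are preserved when the sample size becomes $\lfloor n/b\rfloor$ and the levels are kept. So the tail empirical process of each stretch converges to a copy $G_i$ of $G$, on an interval containing $0$ in its interior.

Let $l_n=o(r_n)$ be the small block length of [14]. Deleting the last $l_n$ observations of each stretch, and the fewer than $b$ left over, has no effect in the limit, since $(l_n+b)\bar F(u_n)\to0$. The mixing coefficient at lag $l_n$ tends to zero. The convergence is therefore joint, with independent $G_i$, and $G=b^{-1/2}\sum G_i$.

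The proof of [14, Theorem 3.1] shows that $(\xi_{[k]}-u_n)/\sigma_n\to0$ in probability and that $H_n=G_n-TG_n(0)+o_P(1)$ locally uniformly. Hence, jointly with $H_n$,

$$\hat R\ \xrightarrow{d}\ \frac1{b-1}\sum_i\Big(G_i(0)-\frac1b\sum_jG_j(0)\Big)^2=R\chi^2 ,$$

and this limit is independent of $G$. Apply the portmanteau theorem, and then Corollary 2.2 conditionally on $\chi$. □

The remaining proofs use a representation of the covariance as a positive mixture of shifts.

**Lemma 6.1.** *Under A1 and A2 there is a measure $\Lambda$ on $[0,\infty)$, with total mass $R$ and $\Lambda\{0\}\ge1$, such that for $f,g\in\mathcal F$,*

$$\operatorname{Cov}(G[f],G[g])=\frac12\int\big(\langle f,S_hg\rangle+\langle g,S_hf\rangle\big)\,\Lambda(dh).$$

**Proof.** The function $r$ is continuous, has nonnegative rectangle increments, and is bounded by $Re^{-(s+t)/2}$. So $r(s,t)=\Gamma((s,\infty)\times(t,\infty))$ for a symmetric measure $\Gamma$ of mass $R$ on $(0,\infty)^2$. By A1, $\Gamma$ dominates the standard exponential law placed on the diagonal.

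The bound on $r$ and the definition of $\mathcal F$ justify Fubini's theorem, which gives

$$\operatorname{Cov}(G[f],G[g])=\iint f(y)g(y')\,\Gamma(dy,dy').$$

Let $\Lambda$ be the image of $\Gamma$ under $|y-y'|$. By A2, translating a set by $(u,u)$ multiplies its $\Gamma$-measure by $e^{-u}$. The image of $\Gamma$ under $(y\wedge y',|y-y'|)$ is therefore $e^{-y}dy\,\Lambda(dh)$. The formula follows from the symmetry of $\Gamma$. □

For the moving maxima (4.1), $\Lambda$ is proportional to $\sum_{i,j}e^{-d_i\vee d_j}\delta_{|d_i-d_j|}$. Hence

$$\operatorname{Var}G[f]\ \propto\ \iint e^{-|d-d'|/2}\langle f,S_{|d-d'|}f\rangle\,m(\mathrm dd)\,m(\mathrm dd'),\qquad m=\sum_je^{-d_j/2}\delta_{d_j}.\tag{6.4}$$

The integrand is continuous. Since depths may be repeated, any finite positive measure with compact support in $[0,\infty)$ is a weak limit of multiples of such measures $m$.

**Proof of Theorem 3.1.** Fix $0<t_1<\dots<t_d$, and let $V$ be the span of the functions $1_{t_i}-\Pi_11_{t_i}$. They have jumps at different points, so $\dim V=d$. For a finite-dimensional space $L\subset\mathcal F$ with $\langle\cdot,\cdot\rangle$-orthonormal basis $\{\phi_i\}$, put

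$$\tau_h(L)=\sum_i\langle\phi_i,S_h\phi_i\rangle .$$

This does not depend on the basis and is additive over orthogonal sums. By (6.1) and Lemma 6.1, the trace for $B_1$ relative to $\sqrt R\,B_1^\circ$ is $R^{-1}\int\tau_h(V)\Lambda(dh)$. It is thus enough to prove that $\tau_h(V)\le d$ for every $h$.

Let $L$ be the space of step functions on the $d+1$ cells $I_i$ determined by the $t_i$. Let $\ell_L$ be the projection of $\ell$ onto $L$, that is, the function of cell averages. Put $w=\ell-\ell_L\neq0$. The space $L+\mathbb R\ell$ has the two orthogonal decompositions

$$V\oplus K_1=L\oplus\mathbb Rw .\tag{6.5}$$

We evaluate $\tau_h$ on the three spaces other than $V$. First, (3.1) gives $\tau_h(K_1)=1+e^{-\gamma h}$. Second, if $Y$ is standard exponential, then

$$\tau_h(L)=\sum_{i=0}^dP(Y+h\in I_i\mid Y\in I_i)\le d+1 .$$

Third, since $w\perp L$, (3.1) gives

$$\langle w,S_hw\rangle=e^{-\gamma h}\langle w,w\rangle-\langle w,S_h\ell_L\rangle .$$

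Both $\ell$ and $S_h\ell_L$ are nondecreasing. By Chebyshev's covariance inequality,

$$\langle w,S_h\ell_L\rangle=\sum_iP(Y\in I_i)\operatorname{Cov}\big(\ell(Y),\ell_L(Y+h)\mid Y\in I_i\big)\ge0 .$$

Thus $\tau_h(\mathbb Rw)\le e^{-\gamma h}$. By (6.5),

$$\tau_h(V)\le(d+1)+e^{-\gamma h}-(1+e^{-\gamma h})=d .$$

Lemma 5.1 gives the domination, and (6.3) shows that $R$ cannot be lowered. □

**Proof of Theorem 3.2.** Put $\mu=1/2-\lambda>0$. For $s\ge0$ and real $u$, (3.3) gives $\langle\psi_s,\psi_u\rangle=e^{-s\vee u}e^{\lambda|s-u|}$. Also $S_h\psi_t=\psi_{t-h}$. By Lemma 6.1,

$$\operatorname{Cov}(M(s),M(t))=\frac12\int e^{h/2}\big(e^{-\mu|t-s-h|}+e^{-\mu|t-s+h|}\big)\Lambda(dh).\tag{6.6}$$

For $s=t$ this equals $\int e^{\lambda h}\Lambda(dh)=R_\psi$. In general it is at least $R_\psi e^{-\mu|t-s|}$, by the triangle inequality.

It follows that $X(t)=e^{\mu t}M(t)$ satisfies the hypotheses of Lemma 5.2 with variance function $R_\psi e^{2\mu t}$. Taking $\Lambda=\delta_0$ in (6.6) shows that $M^\circ$ has the law of $e^{-\mu t}W(e^{2\mu t})$. This proves the domination.

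If $\lambda=0$, the covariance (6.6) is the same as for $\psi=1$. Then $M$ has the law of $e^{t/2}G(t)$, which gives the remaining assertions. □

**Proof of Theorem 3.3.** (i) Put $a(t)=\langle1_t,\ell\rangle$. It is positive for $t>0$ and zero for $t\le0$. With $U=G[\ell]$ we have $B_1=B_0-aU$. By Lemma 6.1 and (3.1), $\operatorname{Var}U=\int e^{-\gamma h}\Lambda(dh)>0$ and

$$2\operatorname{Cov}(B_0(t),U)=a(t)\operatorname{Var}U+\int a(t-h)\,\Lambda(dh).\tag{6.7}$$

Since $\Lambda\{0\}\ge1$,

$$\operatorname{Var}B_0(t)-\operatorname{Var}B_1(t)=a(t)\int a(t-h)\,\Lambda(dh)\ge a(t)^2 .$$

(ii) Let $\beta(t)=\operatorname{Cov}(B_0(t),U)/\operatorname{Var}U$. The process $B_0-\beta U$ is independent of the symmetric variable $U$. Hence $B_0'=B_0-2\beta U$ has the law of $B_0$. By (6.7), $0\le a\le2\beta$, so $B_1$ lies between $B_0$ and $B_0'$. If $B_1$ leaves a band, then one of these two processes does.

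(iii) Let $\gamma=0$, fix $\omega>0$, and write $z=1/2+i\omega$ and $\hat f(z)=\int_0^\infty f(y)e^{-zy}dy$. In (6.4), let $m$ approach the measure with density $N^{-1/2}(1+\cos\omega d)$ on $[0,N]$, and then let $N\to\infty$. The integrand in (6.4) is the autocorrelation of $f(y)e^{-y/2}$ at lag $d-d'$. For the functions used below it is integrable, and so (6.4) tends to

$$\hat f(1/2)^2+\tfrac12|\hat f(z)|^2 .$$

It suffices to work with this limiting form, because we will use only bivariate probabilities, which are continuous in the covariances.

Represent $G[f]$ by the vector $(\hat f(1/2),\,2^{-1/2}(z/\bar z)\hat f(z))$ in the Euclidean space $\mathbb R\times\mathbb C$. The variables $e^tB_0(t)$ and $e^tB_1(t)$ correspond to the transforms

$$\frac{e^{t\bar z}-1}{z}\qquad\text{and}\qquad\frac{e^{t\bar z}-1}{z}-\frac{t\bar z}{z^2}.$$

Divide by $t$ and let $t=t_1\to0$. The two vectors tend to

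$$A=(1,\,2^{-1/2})\qquad\text{and}\qquad-A',\quad\text{where }A'=(1,\,2^{-1/2}\bar z/z).$$

Next divide by $2e^{t/2}$ and let $t=t_2\to\infty$ through values with $e^{-i\omega t}=\bar z/|z|$. Both vectors tend to $A''=(1,\,2^{-1/2}/(2|z|))$.

Use the band with half-width $c\,(\operatorname{Var}B_0(t_i))^{1/2}$ at $t_1$ and $t_2$, and no restriction elsewhere. Note that $|A|=|A'|$. Let $p(\vartheta)=P(|Z_1|\vee|Z_2|>c)$ for a standard normal pair with correlation $\cos\vartheta$. The exit probabilities of $B_0$ and $B_1$ tend to $p(\vartheta_0)$ and $p(\vartheta_1)$, where $\vartheta_0$ and $\vartheta_1$ are the angles which $A''$ makes with $A$ and $A'$.

As $\omega\to0$, we have $\vartheta_0=O(\omega^2)$, while $\vartheta_1$ is of exact order $\omega$. Take $c=\omega^{-3/2}$, so that $c\vartheta_0\to0$ and $c\vartheta_1\to\infty$. With $\bar\Phi$ the normal tail, polar coordinates give

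$$p(\vartheta_0)\le2\bar\Phi(c)+\pi^{-1}\vartheta_0e^{-c^2/2}\sim2\bar\Phi(c).$$

On the other hand, considering $Z_1\pm Z_2$ gives

$$p(\vartheta_1)\ge4\bar\Phi(c)-4\bar\Phi\big(c/\cos(\vartheta_1/2)\big)\sim4\bar\Phi(c).$$

The ratio thus tends to 2. □

**Proof of Theorem 3.4.** Let $b_1(y)=y$, $b_2(y)=\int_0^y\ell$, and $\ell_j=b_j-b_j'$. Integration by parts gives $\langle1_t,\ell_j\rangle=e^{-t}b_j(t)$ and $\langle\ell_i,\ell_j\rangle=\langle b_i',b_j'\rangle$. So $1,\ell_1,\ell_2$ is an orthonormal basis of $K_2$. With $\bar\ell(t)=b_2(t)/t$, put

$$\kappa(s,t)=\sum_{j=1}^2\langle1_s,\ell_j\rangle\langle1_t,\ell_j\rangle=st\,e^{-s-t}\big(1+\bar\ell(s)\bar\ell(t)\big),\qquad s,t>0,$$

and $\kappa(s,t)=0$ for $s\le0$.

The function $f=1_t-\Pi_21_t$ is orthogonal to the shift invariant space $K_2$. Hence

$$\langle f,S_hf\rangle=\langle f,1_{t-h}\rangle=e^{-t}\big(1-e^{-(t-h)_+}\big)-\kappa(t-h,t).\tag{6.8}$$

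The same calculation for $K_0$ gives (6.8) without the last term. Therefore

$$\operatorname{Var}B_0(t)-\operatorname{Var}B_2(t)=\int\kappa(t-h,t)\,\Lambda(dh).\tag{6.9}$$

(i) The product $\ell(0)\ell(\infty)$ is $-(1+2\gamma)/\gamma<-1$ if $\gamma>0$, and $-\infty$ otherwise. So there are $s,c>0$ such that $\kappa(s,t)\le-c\,\kappa(t,t)^{1/2}$ for all large $t$. Further,

$$te^{-t}\le\kappa(t,t)^{1/2}=o(e^{-t/2}).$$

Take a moving maximum for which $m$ has nearly equal masses at $0$ and $h=t-s$. By (6.4), the sign of (6.9) is that of $\kappa(t,t)+e^{-h/2}\kappa(s,t)$, which is negative for large $t$.

For the same sequence, $\Lambda$ has support $\{0,h\}$. By (6.8), $\langle f,S_hf\rangle\ge cte^{-t}>e^{-t}\ge\langle f,f\rangle$ for large $t$. This gives the second inequality.

(ii) Now $\bar\ell(t)=t/2-1$. For $t\le4$ the integrand in (6.9) is nonnegative. For $t>4$, (6.9) is a positive multiple of $\int g(t-h)e^{h/2}\Lambda(dh)$, where

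$$g(s)=s_+(s-s_0)e^{-s/2},\qquad s_0=2-\frac4{t-2}\in(0,2).$$

Let $-\delta=g(s_1)$ be the minimum of $g$. The equation $1/s_1-1/(s_0-s_1)=1/2$ shows that $s_0/3<s_1<s_0/2$. Also $\delta\le s_0^2/4$. Put $h_1=t-s_1$. We will show that (6.9) is always nonnegative if and only if

$$g(t)\ge2\delta .\tag{6.10}$$

First we determine when (6.10) holds. For $4<t\le9.1$ we have $s_0<1.44$. Since $g$ is log-concave on $(s_0,\infty)$, evaluation at the endpoints gives

$$g(s)>1.28>2\delta\qquad\text{for }3.6\le s\le6.3 .\tag{6.11}$$

So (6.10) holds for $4<t\le6.3$. For $t\ge6.3$, the left side $t(t-s_0)e^{-t/2}$ decreases with $t$, while $\delta$ increases. To three decimals, $(g(t),2\delta)$ is $(0.757,0.737)$ at $t=9$ and $(0.737,0.744)$ at $t=9.1$. Hence (6.10) is equivalent to $t\le t^*$, for some $t^*\in(9,9.1)$.

Suppose $t>t^*$. Let $m$ approach the measure with unit masses at $0,h_1,\dots,Nh_1$. Since $2h_1>t$, (6.9) approaches a positive multiple of $(N+1)g(t)-2N\delta$. This is negative for large $N$.

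Suppose $4<t\le t^*$. Then $t-2s_0=t-4+8/(t-2)$ lies in $[3.6,6.3]$. By (6.10), (6.11) and log-concavity,

$$g(t-h)\ge2\delta\qquad\text{for }0\le h\le2s_0 .\tag{6.12}$$

Let $q(y)=s_0^{-1/2}\sin(\pi y/(2s_0))$ on $[0,2s_0]$ and zero elsewhere, and put $\rho(x)=\int q(y)q(y+x)\,dy$. Then $0\le\rho\le1$, $\rho$ vanishes outside $[-2s_0,2s_0]$, and

$$\rho(x)\ge1-\frac{x^2}2\int q'^2=1-\frac{\pi^2x^2}{8s_0^2}.$$

On $(0,s_0)$ we have $(\log(-g))''\le-8/s_0^2$. Hence $-g(s)\le\delta e^{-4u^2}$ there, with $u=(s-s_1)/s_0$ and $u^2\le4/9$. In this range $e^{-4u^2}\le1-\pi^2u^2/8$, by convexity in $u^2$. Thus $g(s)\ge-\delta\rho(s-s_1)$ for all $s$. Together with (6.12), this gives for all $h\ge0$

$$g(t-h)\ge\delta\{2\rho(h)-\rho(h-h_1)-\rho(h+h_1)\}=\delta e^{-h/2}\langle\phi,S_h\phi\rangle,$$

where $\phi(y)=e^{y/2}\{q(y)-q(y-h_1)\}\in\mathcal F$. By Lemma 6.1,

$$\int g(t-h)e^{h/2}\Lambda(dh)\ge\delta\operatorname{Var}G[\phi]\ge0.\qquad\square$$

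## 7. Epilogue: What remains open

All the inequalities above are asymptotic, and we give no finite-sample guarantee. The constant $R$ is optimal for the class of all symmetric bands. For one particular band and one particular sequence, a good estimate of the whole covariance may still give a narrower result.

For the probability plot with both parameters fitted, Theorem 3.4 shows that the factor $R$ is not always sufficient. We have not found the best replacement, nor the analogue of $t^*$ for $\gamma\ne0$. It would also be interesting to know whether the trace criterion holds for multivariate tail empirical processes, where the ordering of thresholds used in our proofs is lost.

## Appendix. An example which satisfies A1, but where fitting the scale greatly increases the variance

Fix an integer $q\ge2$ and a number $L>0$, and let $A=\bigcup_{j\ge1}(j^2+L,\,j^2+L+1]$. Let $\eta_i$ be independent standard exponential variables. Mark each $\eta_i\in A$ independently with probability $1/q$. Put $\eta_i^*=\eta_i$ if $\eta_i\notin A$, and $\eta_i^*=-\eta_i$ otherwise. Let $\xi_i$ be the maximum of $\eta_i^*$ and the marked values among $\eta_i,\dots,\eta_{i-q+1}$.

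The sequence is stationary and finitely dependent, and its marginal distribution is continuous. Values in $A$ are thinned by the factor $q$ and then repeated $q$ times. Inclusion–exclusion therefore gives $\bar F(x)=e^{-x}(1+O(e^{-x}))$.

Let $\sigma_n=1$ and let $u_n$ be the largest perfect square below $\frac12\log n$. Then $\gamma=0$ and the bias is $o(k^{-1/2})$. Seen from $u_n$, all components of $A$ except $(L,L+1]$ move off to $\pm\infty$. By [14, Section 4(v)], the tail empirical process converges, and summing over lags gives

$$\operatorname{Var}G[f]=\int_0^\infty f(y)^2e^{-y}dy+(q-1)\int_L^{L+1}f(y)^2e^{-y}dy .$$

So A1 holds but A2 does not. Since $v(t)\le qe^{-t}$, the process $B_1$ is still defined by (3.2).

Fix $t>0$ and take $L>t$. On $(L,L+1]$, the functions defining $B_0(t)$ and $B_1(t)$ are $1-e^{-t}$ and $1-e^{-t}-te^{-t}(y-1)$. Letting first $q\to\infty$ and then $L\to\infty$, we obtain

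$$\operatorname{Var}B_1(t)/\operatorname{Var}B_0(t)\to\infty .$$
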